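# Finding Stationary Points with Parallel Queries: The Depth–Work Trade-off in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of parallel queries are needed to find an $\varepsilon$-stationary point of a smooth nonconvex function on $\mathbb R^d$, for fixed $d\ge2$. Earlier results treat at most logarithmically many rounds, or fully sequential algorithms. We give a randomized algorithm, Sample-and-Probe Descent (SPD), that uses $P$ function values per round and stops after $\widetilde O\big(1+\varepsilon^{-1}P^{-1/(d-1)}+\varepsilon^{-2}P^{-3/(d-1)}\big)$ rounds. We also prove two lower bounds. The first shows that SPD is optimal up to logarithmic factors for every number of rounds $k$ between $\mathrm{polylog}(1/\varepsilon)$ and $\varepsilon^{-1/2}$, where the query complexity is $\widetilde\Theta(\varepsilon^{-(d-1)}k^{-(d-2)})$. The second covers the remaining depths, up to an absolute additive constant in the exponent. Together, the bounds show that $\varepsilon^{-\alpha}$ rounds cost $\varepsilon^{-\theta(\alpha)d+O(1)}$ queries for every $\alpha\in(0,2)$, where $\theta(\alpha)=\max\{1-\alpha,(2-\alpha)/3\}$.

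## 1 Introduction

Finding a point with a small gradient is a standard goal in nonconvex learning. Gradient descent reaches $\|\nabla f\|\le\varepsilon$ after $O(\varepsilon^{-2})$ oracle calls, and this exponent is optimal in every fixed dimension $d\ge6$ [13, 16]. Each of these calls waits for the previous one. When the evaluations are simulations, experiments or training runs, many can be launched at once. The elapsed time then depends on the number of rounds, called the *depth*, rather than on the number of calls, called the *work*.

Bubeck and Mikulincer [5] showed that logarithmic depth is possible in fixed dimension, at a cost in work whose exponent grows linearly with $d$. They asked whether low depth forces this curse of dimensionality. Zhou et al. [15] proved that it does on the cube, for depth $O(\log(1/\varepsilon))$. For discrete local search, Brânzei and Li [3] also treated polynomial depth. For smooth functions in fixed dimension, the trade-off at polynomial depth has, to our knowledge, remained open.

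In this paper, we determine that trade-off up to logarithmic factors for depths up to $\varepsilon^{-1/2}$, and to leading order in $d$ for all larger depths. Write $p=P^{1/(d-1)}$, where $P$ is the number of queries per round. A uniform net of $P$ points on a sphere around the current iterate gains about as much as $p^2$ gradient steps, which suggests depth $(\varepsilon p)^{-2}$. This guess is wrong in the following senses.

- With many processors, the optimal depth is its square root, $(\varepsilon p)^{-1}$. The decrease achieved by our algorithm grows quadratically with the number of rounds (Theorems 1 and 2).
- With fewer processors, the speed-up over gradient descent is at least $p^3$, up to logarithmic factors. The exponent $3$ cannot be improved uniformly in $d$ (Theorems 1 and 3).

It follows that every polynomial saving in depth over gradient descent incurs the curse of dimensionality. Table 1 compares the bounds.

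**Table 1: Work needed on $\mathbb R^d$ at a given depth**

| depth $k$ | upper bound | lower bound |
|---|---|---|
| $\Theta(\log(1/\varepsilon))$ | $O(\varepsilon^{-(d-1)})$ [10] | analogue on the cube [15] |
| unrestricted | $O(\varepsilon^{-2})$, gradient descent | $\widetilde\Omega(\varepsilon^{-2})$ for $d\ge6$ [13] |
| $\mathrm{polylog}(1/\varepsilon)\le k\le\varepsilon^{-1/2}$ (this paper) | $\widetilde O(\varepsilon^{-(d-1)}k^{-(d-2)})$ | $\widetilde\Omega(\varepsilon^{-(d-1)}k^{-(d-2)})$ |
| $k=\varepsilon^{-\alpha}$, $\frac12<\alpha<2$ (this paper) | $\widetilde O\big(k(\varepsilon^2k)^{-(d-1)/3}\big)$ | $\Omega\big(k^{-2}(\varepsilon^2k)^{-(d+1)/3}\big)$ |

### 1.1 Settings & Preliminaries

Let $\mathcal F$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_2\le\varepsilon$.

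This normalization loses nothing. If $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$, then
$$x\mapsto f\big(\sqrt{\Delta/L}\,x\big)/\Delta \tag{1}$$
belongs to $\mathcal F$, and its gradients are those of $f$ divided by $\sqrt{L\Delta}$.

The dimension $d\ge2$ is fixed and $\varepsilon$ is sufficiently small. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\gtrsim$ may depend on $d$. A tilde hides a power of $\log(1/\varepsilon)$ that depends only on $d$.

### 1.2 Parallel query pattern and our results

In each round, an algorithm submits a finite set of points and receives $f$ and $\nabla f$ at all of them. The set may depend on earlier answers and on random bits. After the last round the algorithm outputs a point.

Let $W(k,\varepsilon)$ be the least total query budget with which a $k$-round algorithm outputs an $\varepsilon$-stationary point with probability at least $2/3$ for every $f\in\mathcal F$. Our upper bound uses only function values and also limits the size of each round.

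**Theorem 1.** *For every $P\ge1$, SPD queries at most $P$ function values per round. With probability at least $2/3$, it returns an $\varepsilon$-stationary point within*
$$\widetilde O\left(1+\frac1{\varepsilon P^{1/(d-1)}}+\frac1{\varepsilon^2P^{3/(d-1)}}\right)$$
*rounds.*

The middle term is necessary, even if the algorithm sees gradients and distributes its budget freely among the rounds.

**Theorem 2.** *For every $k\ge1$,*
$$\max\{1,\,W(k,\varepsilon)/k\}\gtrsim(\varepsilon k)^{-(d-1)}\log^{-d}(2k).$$

The last term of Theorem 1 dominates when the depth exceeds $\varepsilon^{-1/2}$. Our second lower bound addresses this range.

**Theorem 3.** *Fix $\alpha\in(1/2,2)$ and let $k=\lfloor\varepsilon^{-\alpha}\rfloor$. Then*
$$W(k,\varepsilon)\gtrsim k^{-2}(\varepsilon^2k)^{-(d+1)/3},$$
*where the constant depends on $d$ and $\alpha$.*

The three theorems combine as follows. The calculation is in Appendix A.

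**Corollary 1.** *(a) There is $C=C(d)$ such that, for $\log^C(1/\varepsilon)\le k\le\varepsilon^{-1/2}$,*
$$W(k,\varepsilon)=\widetilde\Theta\big(\varepsilon^{-(d-1)}k^{-(d-2)}\big).$$
*(b) Let $\alpha\in(0,2)$ and $\theta(\alpha)=\max\{1-\alpha,(2-\alpha)/3\}$. For all sufficiently small $\varepsilon$,*
$$\varepsilon^{-\theta(\alpha)d+4}\le W(\lfloor\varepsilon^{-\alpha}\rfloor,\varepsilon)\le\varepsilon^{-\theta(\alpha)d-2}.$$

For example, in dimension four SPD needs depth $\varepsilon^{-1/2}$ and, up to logarithms, no more work than gradient descent. For $\alpha>1/2$ we do not determine the additive constant in the exponent.

### 1.3 Related Works

Parallel oracle complexity goes back to Nemirovski [12]; see [4] for the convex case. For nonconvex functions, gradient descent is optimal when the dimension grows polynomially with $1/\varepsilon$ [6]. In that regime, $\mathrm{poly}(d)$ queries per round do not help [15].

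The fixed-dimensional problem was introduced by Vavasis [14]. Bubeck and Mikulincer [5] proposed gradient flow trapping and the cut-and-flow method, and Hollender and Zampetakis [10] extended trapping to $\mathbb R^d$. Zhou et al. [15] studied constant and logarithmic depth. Zhou, Sugiyama and Suzuki [17] developed a trapping-or-descent framework under higher-order smoothness. Ou, Paudice and Wang [13] and Zhou, Liu and Suzuki [16] recently determined most of the sequential exponents.

Our algorithm uses several known devices. The alternative between a trap and a descent step comes from [5, 10, 17], and the final stage is cut-and-flow [5]. Refining dyadic cubes in batches, with an elimination after each batch, is a noise-free form of the narrowing procedure of Feng, Huang and Wang [8]; see also [11]. Bounding a sublevel set by random sampling is due to Aldous [1], and is applied to smooth functions in [13]. The distance penalties follow Ekeland [7]. What is new is the schedule that combines sampling with narrowing, and the resulting quadratic decrease (Lemma 4).

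Theorem 2 uses a multiscale unpredictable path [2, 9], as does the planar bound of [5]. Its proof is related to the amortized argument of [3] and the random breakpoint of [13]. Theorem 3 uses nested rooms with hidden exits, which also appear in the sequential bounds of [13], and reveals the instance one round at a time, as in [12]. We add decoy exits in order to reach the exponent $3$.

Section 2 describes SPD, Section 3 analyzes it, and Section 4 proves the lower bounds.

## 2 Algorithm

Searching a large sphere from coarse to fine is cheap unless much of it has values close to the current one. A random sample removes this obstacle after a delay. Few cells lie below the best sampled value, so the search becomes cheap once the iterate has descended well below that value. Deeper descent then makes larger spheres affordable. SPD repeats this at every time scale.

In Sections 2 and 3, $\|\cdot\|$ is the maximum norm. Let $\Lambda$ be a power of two of order $\log(1/\varepsilon)$, with a sufficiently large constant. Put
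$$\eta=\frac{\varepsilon}{\Lambda\sqrt d},\qquad F_0(y)=\eta^{-2}f(\eta y),\qquad D=\eta^{-2}.$$
Then $\nabla F_0$ is $1$-Lipschitz in the Euclidean norm, and $F_0(0)-\inf F_0\le D$.

The algorithm maintains a box $A\subseteq\mathbb Z^d$, an incumbent $x\in A$, and an objective $F$ equal to $F_0$ plus a known penalty. Initially $A=\mathbb Z^d$, $x=0$ and $F=F_0$.

We may assume $P^{1/(d-1)}\le1/\varepsilon$. Let $p$ be the least power of two that is at least $\max\{P^{1/(d-1)},\Lambda^{16}\}$, so that $\log_2p\le\Lambda/100$. Set
$$a=p^2/\Lambda^{16},\qquad\gamma_i=2-i/\Lambda .$$
A *batch* is a set of $O(p^{d-1})$ parallel queries. It can be executed in $\widetilde O(1)$ rounds of $P$ queries.

For a power of two $h\ge1$, an *$h$-cell* is a nonempty set of the form $A\cap(hz+\{0,\dots,h-1\}^d)$ with $z\in\mathbb Z^d$. To *evaluate* a cell $Q$ is to query its corners. We write $\mathrm{val}(Q)$ for the least value of $F$ at a corner.

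**Probe Rule.** $\mathrm{Probe}(\ell)$ draws $\rho$ uniformly from $\{\ell,\dots,2\ell-1\}$ and searches $\Sigma=\{y\in A:\|y-x\|=\rho\}$. It starts with $h=\ell/p$ and the $h$-cells that meet $\Sigma$, and repeats the following.

1. Evaluate the current cells. If a corner $y$ has $F(y)\le F(x)-4\rho$, *succeed* and return $y$.
2. Discard every cell with $\mathrm{val}(Q)>F(x)-5\rho+\Lambda h^2$.
3. If no cell remains, report a *trap* of radius $\rho$. If more than $p^{d-1}$ remain, stop and report a *jam at resolution $h$*.
4. Otherwise halve $h$, and replace the remaining cells by their subcells that meet $\Sigma$.

**Sampling Rule.** $\mathrm{Sample}(i)$ considers all pairs of powers of two $h\le p^2$ and $r\le p^4$. For each pair it evaluates $2^ip^{d-1}$ independent uniform choices among the $h$-cells that meet $\{y:\|y-x\|\le r\}$. The incumbent then moves to the minimizer of
$$G(y)=F(y)+\gamma_i\|y-x\|$$
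among $x$ and all the queried corners.

**Descent Rule.** Let $\tau\le p$ be a power of two. A *run of length $\tau$* is the call $\mathrm{Descend}(\log_2\tau)$, defined recursively.

- $\mathrm{Descend}(0)$, called a *step*, executes $\mathrm{Probe}(\ell)$ for $\ell=a,2a,4a,\dots,\tau a$. It moves to the lowest point returned by a successful probe.
- $\mathrm{Descend}(i)$, for $i\ge1$, executes $\mathrm{Sample}(i)$ and then calls $\mathrm{Descend}(i-1)$ twice.

If any probe reports a trap of radius $\rho$, the whole run stops and we update
$$F\leftarrow F+5\|\cdot-x\|,\qquad A\leftarrow A\cap\{y:\|y-x\|<\rho\}.$$

Algorithm 1 summarizes the procedure. There $n$ is the number of lattice points on a longest side of the current box.

> **Algorithm 1: Sample-and-Probe Descent (SPD)**
>
> 1. Let $\tau_0\ge1$ be the least power of two that is at least $\min\{p,\sqrt{D/a}\}$. Repeat runs of length $\tau_0$ until a trap occurs.
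> 2. While $n>\Lambda^{32}$:
>    - (a) If $p^2\ge n$, reduce $p$ to the least power of two with $p^2\ge n$, and update $a$. Let $\tau\ge1$ be the least power of two with $p^2\tau\ge n$, and let $H=p\tau$.
>    - (b) Cut $A$ by a lattice hyperplane through the middle of a longest side. Evaluate the $H$-cells that meet the cut, and move to the best corner if it improves on $x$.
>    - (c) Repeat runs of length $\tau$ until a trap occurs or $F(x)$ has dropped by more than $\Lambda H^2$. If no trap occurred, replace $A$ by the side of the cut that contains $x$.
> 3. Query all of $A$ and return $\eta y$, where $y$ minimizes $F$ on $A$.

## 3 Analysis of SPD

The main step is Lemma 4, which shows that a run of length $\tau$ lowers $F$ by $a\tau^2$. We first record what probes and samples guarantee (Lemmas 1 and 2), and then show that a recent sample makes jams unlikely (Lemma 3).

The first trap leaves $n<4a\tau_0\le p^2\tau_0\le p^3$. In line 2 we always have $p\ge\Lambda^{16}$, $\tau\le\min\{p,\tau_0\}$ and $p^2\tau\le4n$. Each later trap therefore leaves sides shorter than $4a\tau\le n/2$. So there are at most $1+3\Lambda/100$ traps, and the penalty $F-F_0$ is always $(\Lambda/2)$-Lipschitz.

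**Lemma 1.** *For every $h$-cell $Q$ and every $y\in Q$, we have $\mathrm{val}(Q)\le F(y)+\Lambda h^2$. Moreover:*

1. *If a probe reports a trap, then $F(y)>F(x)-5\rho$ for all $y\in\Sigma$.*
2. *A successful probe returns $y$ with $F(x)-F(y)\ge\max\{4\ell,\ \gamma_0\|y-x\|\}$.*
3. *Every probe terminates, and it can jam at resolution $h$ only if*
$$\sqrt{\ell/\Lambda}<h\le\ell/p. \tag{2}$$

*Proof.* Let $V$ be a random corner of $Q$ with mean $y$. Smoothness gives $\mathbb EF_0(V)\le F_0(y)+dh^2/8$, and the penalty varies by at most $\Lambda h/2$ on $Q$. This proves the first claim.

Consequently, every point of a discarded cell has $F>F(x)-5\rho$, which gives part 1. Every queried corner is within $\rho+h\le2\rho$ of $x$, which gives part 2.

If $\Lambda h^2\le\rho$, a cell that survives the discarding has value at most $F(x)-4\rho$, so the probe has already succeeded. This case includes $h=1$, because $\rho\ge a\ge\Lambda$. Part 3 follows. ∎

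A move made by $\mathrm{Sample}(i)$ lowers $F$ by at least $\gamma_i$ times its length. For a step, the same holds with $\gamma_0$. In particular, the distance travelled during any part of a run is at most the decrease of $F$ during that part.

Consider an execution of $\mathrm{Sample}(i)$ that moves the incumbent to $x_1$. Call a cell *low* if it has a corner $v$ with $G(v)<G(x_1)$. Call the execution *good* if, for every pair $(h,r)$, the low cells form a fraction at most $\Lambda/(2^ip^{d-1})$ of the cells from which it draws.

**Lemma 2.** *Given the past, an execution of $\mathrm{Sample}(i)$ is good with probability at least $1-\Lambda^2e^{-\Lambda}$.*

*Proof.* Fix $(h,r)$ and order the cells by their least corner value of $G$. If the low fraction exceeds $b=\Lambda/(2^ip^{d-1})$, then all draws missed the shortest initial segment of relative size greater than $b$. This has probability at most $\exp(-b\,2^ip^{d-1})=e^{-\Lambda}$. There are at most $\Lambda^2$ pairs. ∎

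**Lemma 3.** *Let $\ell$ be a probe parameter, let $h\le\ell/p$ be a power of two, and let $j\ge1$ satisfy*
$$2^j\le\frac{p^2h}{\Lambda^5\ell}. \tag{3}$$
*Consider a call $\mathrm{Descend}(j)$ whose initial sample is good and moves the incumbent from $x_0$ to $x_1$. Suppose that a step of this call starts at a point $x$ with*
$$\|x-x_0\|\le\Lambda\ell2^j\qquad\text{and}\qquad F(x_1)-F(x)\ge4\Lambda^2h^2. \tag{4}$$
*Then, given the past, $\mathrm{Probe}(\ell)$ jams at resolution $h$ in this step with probability at most $1/\Lambda$.*

*Proof.* All moves between $x_1$ and $x$ are made at levels below $j$. Hence $\gamma_{j-1}\|x-x_1\|\le F(x_1)-F(x)$.

An $h$-cell that survives the discarding has a corner $v$ with $F(v)\le F(x)-5\rho+\Lambda h^2$ and $\|v-x\|\le2\rho$. For the function $G$ of the initial sample,
$$G(v)-G(x_1)\le F(v)-F(x_1)+\gamma_j\|v-x\|+\gamma_j\|x-x_1\|\le\Lambda h^2-\Big(1-\frac{\gamma_j}{\gamma_{j-1}}\Big)\big(F(x_1)-F(x)\big).$$
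Since $1-\gamma_j/\gamma_{j-1}\ge1/(2\Lambda)$, the right side is negative by (4). So every surviving cell is low.

The set $\Sigma$ lies within distance $r=2\Lambda\ell2^j\le p^4$ of $x_0$. At most $(4r/h)^d$ cells meet this ball, so at most $\Lambda(4r/h)^d/(2^jp^{d-1})$ of them are low. These cells are determined before $\rho$ is drawn.

The distance to $x$ takes at most $h$ values on a cell, so each low cell meets $\Sigma$ with probability at most $h/\ell$. By Markov's inequality and (3), more than $p^{d-1}$ cells survive with probability at most
$$8^d\Lambda^{d+1}\Big(\frac{\ell2^j}{hp^2}\Big)^{d-1}\le8^d\Lambda^{6-4d}\le\frac1\Lambda.\qquad∎$$

**Lemma 4.** *Consider a run of length at most $p$. With probability at least $1-e^{-\Lambda/2}$, every call $\mathrm{Descend}(i)$ in the run that finishes without a trap lowers $F$ by at least $a4^i$.*

*Proof.* For a call at level $i$, write $t=2^i$ for its number of steps and put $\ell=at$. We must show that the call lowers $F$ by at least $\ell t$.

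For each resolution $h$ satisfying (2), let $j$ be the largest integer with $j\le i$ that satisfies (3). Such an $h$ exists only if $\ell>p^2/\Lambda$, that is, $t>\Lambda^{15}$. By (2) and $\ell\le ap$, the right side of (3) is at least $2$. Hence $j\ge1$.

Call a step *$h$-regular* if it satisfies the hypotheses of Lemma 3 for the level-$j$ call that contains it. This property is determined before the step starts. By Lemma 3 and the Chernoff bound for adapted indicators, at most $2t/\Lambda$ of the $h$-regular steps have $\mathrm{Probe}(\ell)$ jam at resolution $h$, except with probability $e^{-t/(3\Lambda)}\le e^{-\Lambda}$.

The run contains fewer than $2p$ calls. By Lemma 2 and a union bound, with probability at least $1-e^{-\Lambda/2}$ all these bounds hold and all samples are good. We work on this event and argue by induction on $i$.

Suppose that a level-$i$ call finishes and lowers $F$ by less than $\ell t$. Fix $h$ satisfying (2). We count the steps that violate one of the two conditions in (4).

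*The first condition.* A level-$j$ call that contains a violating step lowers $F$ by more than $\Lambda\ell2^j$. There are fewer than $t/(\Lambda2^j)$ such calls, and they contain at most $t/\Lambda$ steps.

*The second condition.* Let $j'\ge0$ be least with $a4^{j'}\ge4\Lambda^2h^2$. By (2) we have $4\Lambda^2h^2\ge a$, so $2^{j'}\le4\Lambda h/\sqrt a$.

If $j'<j$, the first $2^{j'}$ steps of a level-$j$ call belong to a level-$j'$ call that starts after the level-$j$ sample. By the induction hypothesis, every later step of the level-$j$ call satisfies the condition. If $j'\ge j$, the level-$j$ call has at most $2^{j'}$ steps in all. In both cases the violating steps form a fraction at most $4\Lambda h/(2^j\sqrt a)$.

- If $j=i$, then $h\le at/p$ bounds this fraction by $4\Lambda\sqrt a/p$.
- If $j<i$, then $2^{j+1}$ exceeds the right side of (3). The fraction is then at most $8\Lambda^6\sqrt a\,t/p^2\le8\Lambda^6\sqrt a/p$, because $t\le p$.

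Since $\sqrt a=p/\Lambda^8$, both bounds are at most $1/\Lambda$.

Thus $\mathrm{Probe}(\ell)$ jams at resolution $h$ in at most $4t/\Lambda$ steps. There are at most $\Lambda/8$ resolutions, so it succeeds in at least $t/2$ steps. By Lemma 1, these steps lower $F$ by at least $2\ell t$, a contradiction. For $i=0$ no resolution satisfies (2), so the same argument gives the base case. ∎

We can now prove the upper bound.

*Proof of Theorem 1.* We first show that the output is correct whenever the algorithm stops. The algorithm maintains the invariant
$$F(y)>F(x)\quad\text{for every lattice point }y\notin A\text{ that has a neighbor in }A. \tag{5}$$
Moves stay in $A$ and do not increase $F(x)$. Adding a penalty leaves $F(x)$ unchanged and lowers no value. After a trap, Lemma 1 shows that the new objective exceeds $F(x)$ on $\Sigma$. After line 2(b), Lemma 1 gives $F\ge F(x)-\Lambda H^2$ on the cut, so the drop in line 2(c) puts $F(x)$ strictly below the whole cut. Hence (5) is preserved.

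By (5), the final point $y$ satisfies $F(y\pm e_l)\ge F(y)$ for every coordinate $l$. Therefore $F_0(y\pm e_l)\ge F_0(y)-\Lambda/2$, and smoothness gives $|\partial_lF_0(y)|\le\Lambda$. Thus $\|\nabla f(\eta y)\|_2\le\eta\Lambda\sqrt d=\varepsilon$.

It remains to count batches. A step uses $O(\Lambda^2)$ batches and $\mathrm{Sample}(i)$ uses $O(\Lambda^22^i)$. A run of length $\tau$ therefore uses $O(\Lambda^3\tau)$ batches.

Suppose that the conclusion of Lemma 4 holds in every run. Line 1 then makes at most $1+D/(a\tau_0^2)$ runs, and uses
$$\widetilde O\Big(\tau_0+\frac D{a\tau_0}\Big)=\widetilde O\Big(1+\frac{\sqrt D}p+\frac D{p^3}\Big)$$
batches.

Line 2 has $O(\Lambda)$ iterations, because any $d$ consecutive iterations halve $n$. In each of them the cut costs one batch, since $n/H\le p$. There are at most $\Lambda^{17}+1$ runs per iteration, since $a\tau^2=H^2/\Lambda^{16}$. So line 2 uses $\widetilde O(\tau_0)$ batches. Line 3 makes $\widetilde O(1)$ queries.

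The number of runs counted here is polynomial in $1/\varepsilon$. By the choice of $\Lambda$, Lemma 4 holds in all of them with probability at least $2/3$. Substituting $D=\widetilde O(\varepsilon^{-2})$ finishes the proof. ∎

## 4 Lower Bounds

Both lower bounds hide all approximately stationary points at the end of a descending trench. Section 4.1 turns a description of such a trench into a smooth function. Section 4.2 uses a single random trench to prove Theorem 2. Section 4.3 adds rooms and decoys to prove Theorem 3.

From now on $\|\cdot\|$ is the Euclidean norm. We write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and call $s$ the *time*. The closed ball in $\mathbb R^{d-1}$ is $B(z,r)$. We fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

The hard function will be random, so it suffices to consider deterministic algorithms with $k$ rounds and $W\ge1$ queries. We treat the output as one more query, made in round $k+1$. On inconsistent answers we let the algorithm behave arbitrarily within these budgets.

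### 4.1 Hard Landscapes

Fix a constant $I\ge0$, widths $1\le H_0\le\dots\le H_I$, and a length $S=O(H_I^2)$. Constants below may depend on $I$. Define
$$\Phi_i(y;z,r)=\Big(1-\frac{(\|y-z\|-r)_+^2}{H_i^2}\Big)_+^2 .$$
This function equals $1$ on $B(z,r)$ and vanishes outside $B(z,r+H_i)$.

Suppose that $z(s)$ and $r(s)\ge0$ have speed $O(1)$ and acceleration $O(1/H_i)$. Then $\Phi_i(y;z(s),r(s))$ is $C^{1,1}$ in $(s,y)$, with first derivatives $O(1/H_i)$ and second derivatives $O(1/H_i^2)$. This follows from the chain rule, since $(\|y\|-r)_+^2$ has bounded second derivatives on $\{r\ge0\}$.

A *landscape* consists of a curve $Y:\mathbb R\to\mathbb R^{d-1}$, profiles $\varphi_0,\dots,\varphi_I:\mathbb R^d\to[0,1]$, and functions $g_1,\dots,g_{I+1}:\mathbb R\to[0,\infty)$. Put $g_0=0$. Level $i$ is *closed* at time $s$ if $\varphi_i(s,\cdot)=\Phi_i(\cdot;Y(s),0)$. We require four conditions.

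- **(L1)** All $\varphi_i$ and $g_i$ are $C^{1,1}$. For $s\le S+H_I$, we have $\nabla\varphi_i=O(1/H_i)$, $\nabla^2\varphi_i=O(1/H_i^2)$, $g_{i+1}=O(H_i^2)$ and $g_{i+1}',g_{i+1}''=O(1)$.
- **(L2)** All levels are closed for $s\le0$ and for $s\ge S$. For $s\le0$, $Y=0$ and $g_1,\dots,g_I$ are constant. Also $g_{I+1}=0$ for $s\le-1$, and $g_{I+1}'=2$ for $s\ge0$.
- **(L3)** For each $s\in[0,S]$ there is $j\in\{0,\dots,I\}$ such that levels $0,\dots,j$ are closed and $g_i'(s)=2$ for all $i>j$. Every $\varphi_i(s,\cdot)$ equals $1$ at $Y(s)$ and is radially nonincreasing on $B(Y(s),H_j)$.
- **(L4)** At each point with $s\in[0,S]$ there is a direction $v=(1,w)$, with $\|w\|=O(1)$, such that $\partial_v\varphi_i\le0$ for all $i$.

Let $D_i=C_0H_i^2+g_{i+1}-g_i$, with $C_0$ large enough that $D_i\ge H_i^2$ for $s\le S+H_I$. For a small constant $\sigma>0$, define
$$f(s,y)=-s+g_{I+1}(s)-\Big(1-\beta\Big(\frac{s-S}{H_I}\Big)\Big)\sum_{i=0}^ID_i(s)\varphi_i(s,y)+\sigma\sqrt{1+\|y\|^2}. \tag{6}$$

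**Lemma 5.** *The function $f$ has an $O(1)$-Lipschitz gradient, and $f(0)-\inf f=O(H_I^2)$. There is a constant $c>0$ such that $\|\nabla f\|\ge c$ outside the target*
$$\mathcal T=\{(s,y):S\le s\le S+H_I,\ \|y-Y(s)\|\le H_I\}.$$

*Proof.* Smoothness follows from (L1) and the product rule. The bound on the gap follows from $-s+g_{I+1}(s)\ge0$ and $D_i=O(H_i^2)$.

Outside $\mathcal T$, we have $\partial_sf=-1$ for $s\le-1$ and $\partial_sf=1$ for $s\ge S$. Now let $-1\le s\le S$. Write $r=\|y-Y(s)\|$, and let $\bar f$ be $f$ without its last term. That term has gradient of norm at most $\sigma$.

At $r=0$ every profile equals $1$ and has zero gradient. The sum of the $D_i$ telescopes, so $\nabla\bar f=(-1,0)$ there. By smoothness, $\|\nabla\bar f\|\ge1/2$ for $r\le r_0$, where $r_0>0$ is a constant. Assume from now on that $r>r_0$.

If $s\le0$, then $Y=0$ and $\bar f$ is radially nondecreasing. The last term of (6) supplies a radial derivative $\Omega(\sigma)$.

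If $s>0$, take $j$ from (L3) and fix a small constant $\kappa>0$. Where $\varphi_j\ge\kappa$, no level contributes negatively to the radial derivative, and level $j$ gives
$$\partial_r\bar f\ge D_j\,\frac{4r}{H_j^2}\sqrt{\varphi_j}\ge4r_0\sqrt\kappa .$$
Where $\varphi_j<\kappa$, we have $\varphi_0\le\dots\le\varphi_j<\kappa$. With $v$ from (L4) and the convention $\varphi_{I+1}=1$,
$$\partial_v\bar f\ge-1+\sum_{i=1}^{I+1}g_i'\,(\varphi_i-\varphi_{i-1})\ge-1+2(1-\kappa)-O(\kappa)\ge\frac12 .$$
Choosing $\sigma$ small enough completes the proof. ∎

By the rescaling (1), there is a constant $c_1>0$ with the following property. If $H_I\le c_1/\varepsilon$, then an algorithm that finds $\varepsilon$-stationary points on $\mathcal F$ yields one that finds a point of $\mathcal T$, with the same budgets and success probability.

### 4.2 A Single Trench

*Proof of Theorem 2.* Take $I=0$ and put
$$T=10(k+1),\qquad\lambda=\log_2(2T),\qquad u=\max\Big\{1,\frac{400\lambda(W+1)}T\Big\}^{1/(d-1)},$$
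$$H_0=H=T\lambda u,\qquad\ell=\lambda uH,\qquad S=T\ell=H^2 .$$

Let $\chi$ be a smooth bump with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For integers $0\le i\le\log_2T$ and $j\ge2$, draw $\xi_{ij}$ independently and uniformly from $B(0,2^{i/(d-1)}uH)$. Set
$$Y(s)=\sum_{i,j}\xi_{ij}\,\chi\Big(\frac s{2^i\ell}-j\Big).$$
Each of the at most $\lambda$ scales contributes speed $O(1/\lambda)$. Hence $Y'=O(1)$, and likewise $Y''=O(1/\ell)$. Keep level $0$ closed at all times and take $g_1$ as in (L1) and (L2). This is a landscape, with $v=(1,Y')$ in (L4).

Call a query $(s,y)$ a *hit* if $s\le S+H$ and $\|y-Y(s)\|\le H$. For $t\in\{1,\dots,T\}$, let $\mathcal G_t$ be generated by the $\xi_{ij}$ with $(j-1)2^i<t$. It determines $Y$ before time $t\ell$.

**Hits far ahead are unlikely.** Consider a point $x$ at time $(t+z)\ell$, where $2\le z\le T$. Choose $i$ with $2^{i+1}\le z<2^{i+2}$, and let $j$ be an integer nearest to $(t+z)/2^i$. Then $\xi_{ij}$ has coefficient $1$ at that time. Also $(j-1)2^i>t$, so $\xi_{ij}$ is independent of $\mathcal G_t$. Therefore
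$$\mathbb P(x\text{ is a hit}\mid\mathcal G_t)\le\delta_t(x):=\frac4{z\,u^{d-1}} .$$
Put $\delta_t(x)=0$ if $z\notin[2,T]$. Every point $x$ then satisfies
$$\sum_{t=1}^T\delta_t(x)\le4\lambda u^{-(d-1)}. \tag{7}$$

**Overshoots are rare.** Consider the first round that contains a hit at time at least $t\ell$. Let $E_t$ be the event that this round exists and contains a hit at time at least $(t+2)\ell$.

Condition on $\mathcal G_t$, and run the algorithm with $\varphi_0$ deleted from (6) at all times $s\ge t\ell$. The query sets $X_1,\dots,X_{k+1}$ of this modified run are now deterministic. Let $\pi_m$ be the conditional probability that $X_1,\dots,X_{m-1}$ contain no hit at time at least $t\ell$. On that event, the real run also queries $X_m$ in round $m$.

The numbers $\pi_m$ are nonincreasing. So the rounds with $\pi_m<1/10$ together contribute at most $1/10$ to the probability of $E_t$. Hence
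$$\mathbb P(E_t\mid\mathcal G_t)\le\frac1{10}+\sum_{m:\,\pi_m\ge1/10}\ \sum_{x\in X_m}\delta_t(x)\le\frac1{10}+10\,\mathbb E\Big[\sum_{x\text{ in the real run}}\delta_t(x)\ \Big|\ \mathcal G_t\Big].$$
Summing over $t$ and using (7) gives
$$\sum_{t=1}^T\mathbb P(E_t)\le\frac T{10}+40\lambda(W+1)u^{-(d-1)}\le\frac T5 .$$

**Success requires many overshoots.** Suppose that the output lies in $\mathcal T$. Then for every $t$ there is a first round with a hit at time at least $t\ell$. If the latest hit of that round has time $s$, then $E_t$ fails only when $s/\ell-2<t\le s/\ell$. Each round accounts for at most two such $t$. So at least $T-2(k+1)=4T/5$ of the events $E_t$ occur.

The output thus lies in $\mathcal T$ with probability at most $1/4$. A successful algorithm must therefore have $T\lambda u=H>c_1/\varepsilon$. Since $u^{d-1}=O(\lambda\max\{1,W/k\})$, the theorem follows. ∎

### 4.3 Rooms and Decoys

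Smoothness forces a trench of depth $\Delta$ to have width of order $\sqrt\Delta$, so a long trench is easy to follow. To keep it thin, we periodically lower the floor around it, which creates a *room*. The room must itself be hidden inside a larger room, and its exit must be hidden too. The smallest rooms are too narrow to hide their exits. We give each of them many false exits, each of which takes about $p$ rounds to explore.

#### 4.3.1 The Construction

Let $p$ be a large perfect square, let $I\ge1$, and let $q\in\{1,\dots,p\}$. Put
$$R_i=p^{i+2},\qquad H_i=p^{2+i/2}\ \ (i<I),\qquad H_I=\sqrt{qp^{I+3}},\qquad h=p^{5/2}.$$
We will use
$$H_i\le R_i=R_{i+1}/p,\qquad H_i\le R_i/p\ \ (i\ge2),\qquad H_0\le H_1\le h=R_1/\sqrt p. \tag{8}$$

We build the landscape by a sequence of operations on consecutive time intervals. It starts at time $0$, with $Y=0$ and all levels closed. During an operation, each quantity that changes is interpolated linearly in $\beta(\text{elapsed time}/\text{length})$. Closed levels follow $Y$, and everything else stays fixed. All random choices are independent.

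- $\mathrm{Move}_i(z)$ has length $R_i$. The point $Y$ slides to $z+\omega$, where $\omega$ is uniform in $B(0,R_i)$.
- $\mathrm{Open}_i$ has length $R_i$. The profile is $\varphi_i=\Phi_i(\cdot;Y,r)$, and $r$ grows from $0$ to $10dR_i$. The resulting room stays in place when $Y$ later moves.
- $\mathrm{Close}_i$ has length $R_i$. The profile $\varphi_i$ fades pointwise from its current value to $\Phi_i(\cdot;Y,0)$.

Decoys are indexed by $b\in\{0,\dots,\sqrt p-1\}^{d-1}$. Their number is $N=p^{(d-1)/2}$. The operation $\mathrm{Decoy}(z)$ has four parts.

- (a) A move of length $R_1$ takes $Y$ to $z+\omega$, where $\omega=8hb^*+o$. The index $b^*$ is uniform, and $o$ is uniform in $B(0,h)$.
- (b) Over length $R_1$, the profile $\varphi_1$ fades to $\sum_b\Phi_1(\cdot;c_b,2h)$, where $c_b=z+8hb$. We call the summands *discs*.
- (c) Over length $\sqrt p\,R_1$, each center $c_b$ slides to $z+10R_1b$.
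- (d) There follow $p+2$ *legs*, each of length $R_1$. In leg $l$, each $c_b$ slides to $z+10R_1b+\zeta_{b,l}$, where $\zeta_{b,l}$ is uniform in $B(0,R_1)$.

During (c) and (d) we keep $Y=c_{b^*}+o$. The supports of the discs have radius at most $3h$, so they remain disjoint.

A *block* is defined recursively. Its *center* $z$ is the value of $Y$ at its start.

- $\mathrm{Block}_1$ consists of $\mathrm{Open}_1$, then $p$ operations $\mathrm{Move}_1(z)$, then $\mathrm{Decoy}(z)$, then $\mathrm{Close}_1$.
- $\mathrm{Block}_i$, for $i\ge2$, consists of $\mathrm{Open}_i$, then $p$ repetitions of the pair $(\mathrm{Move}_i(z),\mathrm{Block}_{i-1})$, then $\mathrm{Move}_i(z)$, then $\mathrm{Close}_i$.

The whole sequence consists of $q$ repetitions of $(\mathrm{Move}_{I+1}(0),\mathrm{Block}_I)$ and a final $\mathrm{Move}_{I+1}(0)$, which ends at time $S$. After that $Y$ stays fixed. We regard all times $s\ge0$ as one block of level $I+1$ with center $0$.

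All lengths are deterministic. By induction, $\mathrm{Block}_i$ has length $O(p^{i+3})=O(H_{i-1}^2)$, and $S=O(H_I^2)$.

For $1\le i\le I$, choose a deterministic $g_i$ with slope $2$ throughout every $\mathrm{Block}_i$. Each such block is preceded and followed by a move of length $p^{i+3}$. During these moves we return $g_i$ to size $O(1)$ with bounded derivatives, and at all remaining times we keep it constant. Take $g_{I+1}$ as in (L1) and (L2).

**Lemma 6.** *For large $p$, this construction is a landscape.*

*Proof.* All speeds are $O(1)$. Level $i$ changes only in operations of length at least $H_i$. This gives (L1), and (L2) holds by construction.

Given $s$, let $j+1$ be the lowest level of a block that contains $s$. Levels $0,\dots,j$ are closed, and $g_i'=2$ for $i>j$.

A level-$1$ block stays within $O(\sqrt p\,R_1)$ of its center, and a level-$i$ block with $i\ge2$ stays within $O(R_i)$. For large $p$, every level above $j+1$ is therefore fixed and equal to $1$ near the supports of all lower levels.

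If $j=I$, then $s$ lies in a move of the top block. Condition (L3) is clear, and (L4) holds with $w=Y'$. Otherwise there are four cases for level $j+1$.

- *A move.* Level $j+1$ is fixed and equals $1$ near the supports of the closed levels. Take $w=Y'$ on those supports and $w=0$ elsewhere.
- *An opening.* Levels $0,\dots,j+1$ are radially nonincreasing about the fixed point $Y$. On the support of $\varphi_{j+1}$, let $w$ point radially outward with length $r'$. At $Y$ and off that support, take $w=0$.
- *A closing, or part (b).* The new profile is pointwise at most the old one, so $w=0$ works. On $B(Y,H_j)$, the old profile equals $1$ and the new one is radially nonincreasing.
- *Parts (c) and (d).* Take $w=c_b'$ on the support of disc $b$ and $w=0$ elsewhere. Level $0$ travels with disc $b^*$, inside the set where that disc equals $1$.

In each case (L3) and (L4) hold. ∎

#### 4.3.2 One Move per Round

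Number the moves $1,\dots,T$ in order of time, including those of part (a). Then $T\ge qp^I$. Move $n$ has displacement $\omega_n$ and destination $z_n$. The $\omega_n$ are independent, and a move of level $i$ has displacement density $O(R_i^{-(d-1)})$. For part (a), which has level $1$, this holds because $Nh^{d-1}=R_1^{d-1}$.

Let $s_t$ be the time at which move $t+1$ starts, and let $s_T=S$. Define an oracle $O_t$ as follows. Before time $s_t$, it answers with $f$. From time $s_t$ on, it answers with (6) after these deletions:

- It keeps a level $i\ge1$ only if a $\mathrm{Block}_i$ is in progress at time $s_t$, and only until that block ends. It deletes all other levels.
- During the $\mathrm{Close}_i$ of a kept level, it deletes the term containing $\Phi_i(\cdot;Y,0)$.

A block that ends exactly at $s_t$ is not in progress. The oracle $O_t$ is determined by $\omega_1,\dots,\omega_t$ and the variables $\zeta$.

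Assume $k+1\le T$. In the *ideal run*, round $t$ is answered by $O_t$. Its round-$t$ queries depend only on $\omega_1,\dots,\omega_{t-1}$ and $\zeta$.

Call a round-$t$ query $(s,y)$ *bad* if $s\ge s_t$ and $y$ lies in the support of a profile or term that $O_t$ deletes at time $s$. If no query is bad, the ideal run is the real run, and the output is not in $\mathcal T$.

Call a time *exceptional* for a level-$1$ block if it lies in the $\mathrm{Close}_1$ of that block, or in the part of the next move where $\beta\le1/2$.

**Lemma 7.** *The probability that the ideal run makes a bad query at a non-exceptional time is $O(Wp^{-(d-1)})$.*

*Proof.* Fix a round $t$ and a query $(s,y)$ with $s\ge s_t$. It suffices to show that it is bad with probability $O(p^{-(d-1)})$, using only the randomness of one displacement $\omega_n$ with $n\ge t$.

Among the blocks in progress at time $s_t$ that contain $s$, take the one of lowest level $i$. There are four cases.

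*(i) The time $s$ lies in a sub-block of level $i-1$.* This sub-block started after $s_t$, so its center is some $z_n$ with $n>t$. The deleted supports lie in $z_n+U$, where $U$ does not depend on $\omega_n$ and has volume $O(R_{i-1}^{d-1})$. This volume bound also holds during $\mathrm{Decoy}$, since $Nh^{d-1}=R_1^{d-1}$. The probability is $O((R_{i-1}/R_i)^{d-1})=O(p^{-(d-1)})$.

*(ii) The time $s$ lies in a move $n>t$ of level $i$.* The deleted supports lie in $B(Y(s),H_{i-1})$.

If $\beta>1/2$, then $\omega_n$ has coefficient at least $1/2$ in $Y(s)$, and $H_{i-1}/R_i\le1/p$.

If $\beta\le1/2$, then $\omega_{n-1}$ has coefficient at least $1/2$. When $i=1$, or when move $n$ is the first of its block, move $n-1$ has level at least $i$, and the same bound applies. Otherwise move $n-1$ is the last move of a block of level $i-1$. As $s$ is not exceptional, $i-1\ge2$. Then (8) gives $H_{i-1}/R_{i-1}\le1/p$.

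*(iii) The time $s$ lies in $\mathrm{Close}_i$ with $i\ge2$, or $s\ge S$.* The deleted supports lie in a ball around the last destination $z_n$ of the block, where $n\ge t$. By (8), its radius is at most $R_i/p$.

*(iv) The time $s$ lies in part (b), (c) or (d), with $i=1$.* Only level $0$ is deleted. Given all other variables, $Y(s)$ is uniform on $N$ disjoint balls of radius $h$. The probability is at most $(H_0/R_1)^{d-1}=p^{-(d-1)}$. ∎

At exceptional times we use the fact that the algorithm cannot follow many decoys quickly.

**Lemma 8.** *Fix a level-$1$ block. The probability that the ideal run makes a bad query at a time exceptional for this block is $O(\sqrt W/N)$.*

*Proof.* Let $z$ be the center of the block, and let $n$ be the number of its move in part (a). A bad query of this kind must be made in a round $t\le n$. The queries of these rounds do not depend on $b^*$.

Extend each center $c_b$ to the exceptional part of move $n+1$ by
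$$c_b(s)=(1-\beta)\big(z+10R_1b+\zeta_{b,p+2}\big)+\beta z_{n+1}.$$
At all exceptional times, $\|Y(s)-c_{b^*}(s)\|\le h$.

Call $b$ *exposed* if some query $(s,y)$ in a round $t\le n$ has $s$ exceptional and $\|y-c_b(s)\|\le3h$. A bad query exposes $b^*$, and the set of exposed indices is independent of $b^*$. The probability in question is therefore at most $\mathbb E[\#\text{exposed}]/N$.

Say that a query *concerns* $b$ if its time is exceptional or lies in part (d), and
$$y\in B\big((1-\beta)(z+10R_1b)+\beta z_{n+1},\ 2R_1\big).$$
Here $\beta$ is the weight of move $n+1$, which is $0$ before that move. The centers of these balls are at least $5R_1$ apart, so each query concerns at most one index. With $Q=\lceil\sqrt W\rceil$, at most $(W+1)/Q$ indices are concerned by more than $Q$ queries.

Fix $b$ and condition on all variables except $\zeta_{b,1},\dots,\zeta_{b,p+2}$. Among the rounds before $n$, disc $b$ appears in the answers only in rounds $n-p-1,\dots,n-1$. Give these rounds the labels $1,\dots,p+1$. Give round $n$ the label $p+2$, and give all earlier rounds the label $1$.

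Call a query with label $l$ *premature* if it concerns $b$, its time is at or after the end of leg $l$, and it is within $3h$ of $c_b(s)$. A query that exposes $b$ is premature.

Now modify the ideal run. In a round with label $l$, delete disc $b$ from the end of leg $l$ onward. The two runs make the same queries up to and including the round of the first premature query.

In the modified run, a query with label $l$ depends only on $\zeta_{b,1},\dots,\zeta_{b,l-1}$. From the end of leg $l$ onward, $c_b(s)$ contains some $\zeta_{b,l'}$ with $l'\ge l$ and with coefficient at least $1/2$. So each query that concerns $b$ is premature with probability $O((h/R_1)^{d-1})=O(1/N)$.

It follows that the probability that $b$ is exposed and is concerned by at most $Q$ queries is $O(Q/N)$. Summing over $b$ gives
$$\mathbb E[\#\text{exposed}]\le\frac{W+1}Q+O(Q)=O(\sqrt W).\qquad∎$$

*Proof of Theorem 3.* Let $p$ be the largest perfect square that is at most $c_2(\varepsilon^2k)^{-1/3}$, for a small constant $c_2$. Since $1/2<\alpha<2$, we have $p\to\infty$ and $p\le k$.

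Choose $I\ge1$ with $p^I\le k+1<p^{I+1}$, and put $q=\lceil(k+1)/p^I\rceil$. For small $\varepsilon$ we have $I\le1+3\alpha/(2-\alpha)$, so $I$ is bounded. Also $k+1\le qp^I\le2(k+1)$. Hence $T\ge k+1$, and
$$H_I^2=qp^{I+3}\le2(k+1)p^3\le c_1^2\varepsilon^{-2}$$
if $c_2$ is small enough. By Lemmas 5 and 6, a successful algorithm finds $\mathcal T$ with probability at least $2/3$.

There are $qp^{I-1}=O(k/p)$ blocks of level $1$. Lemmas 7 and 8 give
$$\frac23\le O\Big(\frac W{p^{d-1}}\Big)+O\Big(\frac kp\sqrt{\frac W{p^{d-1}}}\Big).$$
As $k\ge p$, this implies
$$W\gtrsim\frac{p^{d+1}}{k^2}\gtrsim k^{-2}(\varepsilon^2k)^{-(d+1)/3}.\qquad∎$$

## 5 Conclusion

We determined the work needed to find a stationary point in fixed dimension, up to logarithmic factors, at every depth from $\mathrm{polylog}(1/\varepsilon)$ to $\varepsilon^{-1/2}$. At every larger polynomial depth below that of gradient descent, we determined the exponent of the work up to an additive constant that does not depend on the dimension. The coefficient of $d$ in this exponent is $\max\{1-\alpha,(2-\alpha)/3\}$, and it changes slope at depth $\varepsilon^{-1/2}$. The exact exponent beyond that depth remains open, as does the trade-off for deterministic algorithms.

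## References

1. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
2. I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.
3. S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, 2022.
4. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
5. S. Bubeck and D. Mikulincer. How to trap a gradient flow. *SIAM Journal on Computing*, 2024. arXiv:2001.02968.
6. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
7. I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.
8. Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. arXiv:2110.09722.
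9. O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability*, 1998.
10. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Mathematical Programming*, 2025.
11. R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
12. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
13. W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
14. S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
15. H. Zhou, A. Han, A. Takeda and M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.
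16. H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
17. H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.

## Appendix A: Proof of Corollary 1

Let $M\ge1$ be the polylogarithmic factor in Theorem 1, and suppose that $3M\le k\le\varepsilon^{-2}$. Choose the least integer $P$ with
$$P^{1/(d-1)}\ge3M\max\big\{(\varepsilon k)^{-1},(\varepsilon^2k)^{-1/3}\big\}.$$
Each of the three terms in Theorem 1 then contributes at most $k/3$ rounds. Stopping SPD after $k$ rounds gives
$$W(k,\varepsilon)\le kP=\widetilde O\Big(k\max\big\{(\varepsilon k)^{-(d-1)},(\varepsilon^2k)^{-(d-1)/3}\big\}\Big).$$

The first term attains the maximum exactly when $k\le\varepsilon^{-1/2}$. In that range the right side of Theorem 2 tends to infinity, so Theorem 2 gives the matching lower bound. This proves (a).

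For $\alpha\le1/2$, part (a) shows that the exponent of $1/\varepsilon$ is $\theta(\alpha)d+2\alpha-1$. For $\alpha>1/2$, Theorem 3 and the upper bound above place the exponent between
$$\theta(\alpha)d+\frac{2-\alpha}3-2\alpha\qquad\text{and}\qquad\theta(\alpha)d-\frac{2-\alpha}3+\alpha .$$
In all cases the additive terms lie strictly between $-4$ and $2$. Constants and logarithms are therefore absorbed for small $\varepsilon$, which proves (b). ∎
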